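\documentclass[a4paper,UKenglish]{lipics-v2016}

\usepackage{amsthm,amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Exponential monotone lower bounds for mean-payoff games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The quasi-polynomial algorithm of Calude et al.~\cite{calude,gi} turns a parity game into a reachability game, and hence into a monotone circuit. We prove that no monotone construction does the same for mean-payoff games. On some arenas with $n$ vertices and weights of absolute value at most $W$, a monotone circuit that finds the winner needs $\min\bigl(\Omega(W),2^{\Omega((n/\log n)^{1/3})}\bigr)$ nodes, even with arbitrary monotone real gates of fan-in two. It follows that monotone reductions from mean-payoff games with binary weights to parity games need size $2^{n^{\Omega(1)}}$. For monotone Boolean circuits, a bound $2^{n^{\Omega(1)}}$ already holds on arenas that backward induction solves. This gives an explicit exponential gap between monotone real and monotone Boolean circuits.
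\end{abstract}

\paragraph*{Mean-payoff games}
An \emph{arena} is a finite directed graph without dead ends, with a starting vertex $s$, in which every vertex belongs to Anke or to Boris. A \emph{weighting} $\omega$ gives every edge an integer between $-W$ and $W-1$. The owner of the current vertex chooses the next edge, forever. Anke wins if the lower limit of the average weight is at least $0$, and Boris wins otherwise. One of them has a winning strategy~\cite{em}. We write $[j]=\{1,\ldots,j\}$, and logarithms are binary.

\paragraph*{Monotone circuits}
Fix an arena and $W$. A \emph{monotone real circuit}~\cite{pudlak} is a sequence of nodes of two kinds.
\begin{itemize}
\item A {\bf leaf} computes $\varphi(\omega(e))$, where $e$ is an edge and $\varphi$ is any real function such that $\varphi(-W)\leq\varphi(c)\leq\varphi(W-1)$ for every weight $c$.
\item A {\bf gate} applies to two earlier nodes any function $\RR^2\to\RR$ that is non-decreasing in both arguments.
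\end{itemize}
Constants and the weights themselves are leaves. When $W$ is a power of two, so are the binary digits of the numbers $\omega(e)+W$, which we call the \emph{input bits}. The circuit is \emph{Boolean} if its leaves are input bits, $0$ or $1$, and its gates are $\wedge$ or $\vee$. Its \emph{size} is the number of nodes and its \emph{depth} is the largest number of gates on a path. It \emph{solves} the arena if its last node is larger on every weighting won by Anke than on every weighting won by Boris.

\paragraph*{Statistics as circuits}
Gimbert and Ibsen-Jensen~\cite{gi} present the algorithm of~\cite{calude} as backward induction on the product of a parity game with a quasi-polynomial set of statistics. This computation is a monotone Boolean circuit. Value iteration for mean-payoff games~\cite{zp} is a monotone real circuit of size $O(n^4W)$ on $n$ vertices. Section~\ref{sec:red} gives the details of both.

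It is natural to ask whether the factor $W$ can be removed by better statistics, or by a reduction to parity games. The closest earlier answer is by Fijalkow, Gawrychowski and Ohlmann~\cite{fgo}, who showed that automata reading the weights along a play cannot give a quasi-polynomial bound. Circuits are much more general, since they need not follow a play. Some restriction such as monotonicity is necessary: mean-payoff games now have polynomial algorithms, the first due to OpenAI (see Comin~\cite{comin}). Our bounds therefore place them among the polynomial-time problems with exponential monotone complexity, the first of which was found by Tardos~\cite{tardos}.

\section{Lower bounds for monotone circuits}

\begin{theorem}\label{theo:real}
For every large enough $k$ there is an arena with $O(k^3\log k)$ vertices such that, for every $W\geq 4$, every monotone real circuit that solves it has size more than $2^{k-1}$ or depth at least $\lfloor W/4\rfloor$.
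\end{theorem}

Thus the linear dependence of value iteration on $W$ is optimal among monotone real circuits, for $W$ up to $2^k=2^{\Omega((n/\log n)^{1/3})}$.

\begin{theorem}\label{theo:bool}
For every large enough $k$ there are an arena with $O(k^4\log^2 k)$ vertices, all of whose cycles pass through $s$, and a power of two $W$ with $\log W=O(k\log k)$, such that:
\begin{enumerate}
\item a monotone real circuit solves the arena from the input bits, in size linear in their number;
\item every monotone Boolean circuit that solves it has size more than $2^{k-1}$.
\end{enumerate}
\end{theorem}

Binary arithmetic alone does not explain this bound, because the sign of a sum has polynomial monotone Boolean circuits~\cite{bw}. An exponential gap between the two kinds of circuits was known by a counting argument~\cite{rosenbloom}, and an explicit one was known for formulas~\cite{simple}. We know of no earlier explicit one for circuits.

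Both proofs walk down the circuit with two weightings, one won by each player, and change them at every gate. This method comes from the lifting theorem of Garg, G\"o\"os, Kamath and Sokolov~\cite{ggks} and its proofs by sunflowers~\cite{lmmpz,colourful}. Trade-offs between size and depth were obtained by lifting in~\cite{truly,gmrs}.

The new ingredient is a counter shared between the two weightings. They come with potentials $a$ and $b$, and where they agree along a play, $b-a$ is the value of the counter. Each potential is random on its own. As a result the range of the counter does not affect the size of the arena in Theorem~\ref{theo:real}.

\paragraph*{The two arenas}
Let $c_0\geq 1$ be the constant of Lemma~\ref{lem:spread} below, and set
\[
K=12k,\qquad \varepsilon=k^{-5k},\qquad m=\lceil 48c_0(5k+4)\log k\rceil,\qquad R=\lfloor W/4\rfloor\enspace.
\]
A \emph{position} is a set of $m$ \emph{cells}, and a \emph{layer} is a list of $K$ positions.
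\begin{itemize}
\item The {\bf cyclic arena}, used for Theorem~\ref{theo:real}, has one layer, which follows itself.
\item In the {\bf layered arena}, used for Theorem~\ref{theo:bool}, $R$ is the power of two with $k^{6k}\leq R<2k^{6k}$, and $W=4R$. There are $L=k+1+\log R$ layers, and layer $h+1$ follows layer $h$.
\end{itemize}
For large $k$, both have at most $k^4$ cells.

Boris owns the cells. Anke owns $s$, a vertex $t$, and a vertex $(v,r)$ for every cell $v$ and $r\in[K]$. This gives the announced numbers of vertices. There are three kinds of edges.
\begin{itemize}
\item \emph{Resets} lead to $s$ from $t$ and from every cell. They always have weight $0$ below.
\item \emph{Choice edges} lead from every cell $v$ to the vertices $(v,r)$.
\item \emph{Links} lead from $s$ to all cells of the first position of the first layer. They also lead from $(v,r)$ to all cells of the $r$-th position of the layer following that of $v$, or to $t$ if no layer follows.
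\end{itemize}
A link from $(v,r)$ to $w$ is also called a link from $v$ to $w$.

\paragraph*{Two families of weightings}
Let $X$ be the set of all ways $x$ to \emph{select} one cell $v$ in every position and give it a number $a(v)\in[R]$. The vertices $s$ and $t$ count as selected, with $a(s)=a(t)=0$. In the weighting $\omega_x$, a link from $v$ to $w$ has weight $a(w)-a(v)$ if both are selected, and $-W$ otherwise. Choice edges have weight $0$.

Let $Y$ be the set of all ways $y$ to give every cell $v$ a value
\[
(r(v),\beta(v),b(v))\in[2K]\times\{0,1\}\times\{1-R,\ldots,2R\}\enspace.
\]
The cell is \emph{live} if $r(v)\leq K$, and \emph{dead} otherwise. The \emph{target} of a live cell is the position, or the vertex $t$, to which the links out of $(v,r(v))$ lead. The \emph{increment} $\delta(v)$ of a cell is $1$ in the cyclic arena. In layer $h$ of the layered arena it is
\[
\delta(v)=\beta(v)\,(D_h-D_{h+1}),\qquad\text{where } D_h=\min(R,2^{L+1-h})\enspace.
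\]
The vertices $s$ and $t$ count as live, with $b(s)=b(t)=0$. The target of $s$ is the first position of the first layer, and $\delta(s)=1$.

A link is \emph{followed} if it leaves $s$, or leaves $(v,r(v))$ for a live cell $v$. In the weighting $\omega_y$, a followed link from $v$ to $w$ has weight $b(w)-b(v)-\delta(v)$ if $w$ is live, and $-W$ otherwise. All other links have weight $W-1$. The choice edges out of $v$ have weight $0$ in the cyclic arena and $\delta(v)$ in the layered arena. Since $0\leq\delta(v)\leq R$ and $4R\leq W$, all weights are in the allowed range.

\begin{lemma}\label{lem:winners}
Anke wins every $\omega_x$ and Boris wins every $\omega_y$.
\end{lemma}
\begin{proof}
In $\omega_x$, Anke takes only links into selected vertices. Whenever the play is at a cell or at $t$, say at $v$, the weight collected since the last visit to $s$ is $a(v)\geq 0$. So no prefix of the play has negative weight.

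In $\omega_y$, Boris moves from a live cell $v$ to $(v,r(v))$ and resets at dead cells. We check that all cycles compatible with this strategy are negative. Going from a live cell $v$ to the next live vertex $w$ has weight $b(w)-b(v)-1$ in the cyclic arena and $b(w)-b(v)$ in the layered arena. A cycle that avoids $s$ lies in the cyclic arena and has no dead cell, so it is negative. A path from $s$ to a live $w\neq s$ without resets has weight at most $b(w)-1$. Hence a first return to $s$ has weight at most $-1$ if it goes through $t$, and at most $2R-1+R-W<0$ if it goes through a dead cell.
\end{proof}

For a node $g$ of a circuit, we write $g(x)$ and $g(y)$ for its values on $\omega_x$ and $\omega_y$.

\paragraph*{Consistent pairs}
Consider a pair $(x,y)\in X\times Y$ and a position $p$ with selected cell $v$. We say that $p$ is live if $v$ is, and $p$ has the target and the increment $\delta_p$ of $v$. The \emph{level} of $p$ is $z_p=b(v)-a(v)$. We also set $z_s=z_t=0$ and $\delta_s=1$.

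\begin{definition}[Consistency]
A pair $(x,y)$ is \emph{consistent} on a set $I$ of positions if:
\begin{description}
\item[(C1)] no position is the target of two live members of $I\cup\{s\}$;
\item[(C2)] whenever a live $p\in I\cup\{s\}$ has its target $q$ in $I$, then $q$ is live and $z_q=z_p+\delta_p$.
\end{description}
A position outside $I$ that is the target of a live $p\in I\cup\{s\}$ is an \emph{open end}, and its \emph{due level} is $z_p+\delta_p$.
\end{definition}

A pair that is consistent on $I$ is consistent on every subset of $I$. We also need a notion of a large set on each side.

\begin{definition}[Spread and heavy sets]
A non-empty $F\subseteq X$ is \emph{spread with core $I$} if its members agree on the positions of $I$ and, for every set $J$ of positions disjoint from $I$, every value on $J$ is taken by a fraction at most $(2/(mR))^{|J|}$ of $F$.

A set $Y'\subseteq Y$ is \emph{heavy} on a set $C$ of cells if its members agree on $C$, and it contains a fraction more than $\varepsilon$ of the elements of $Y$ with these values on $C$.
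\end{definition}

From now on we fix a circuit $g_1,\ldots,g_S$ of size $S\leq 2^{k-1}$ that solves the arena. The walk rests on two lemmas, whose proofs we postpone. The first says that a node depends strongly on only $k$ positions.

\begin{lemma}\label{lem:prune}
There are sets $X=X_0\supseteq\cdots\supseteq X_S$ and $Y=Y_0\supseteq\cdots\supseteq Y_S$, with $|X_S|\geq|X|/2$ and $|Y_S|\geq|Y|/2$, such that the following holds for all $j\in[S]$, $x\in X_j$, $y\in Y_j$ and all sets $C$ of at most $k$ cells.
\begin{enumerate}
\item The element $x$ belongs to a spread set $F\subseteq X_{j-1}$ on which $g_j\geq g_j(x)$, and whose core $I_j(x)$ has at most $k$ positions.
\item The element $y$ belongs to a set $Y'\subseteq Y_{j-1}$, heavy on $C$, on which $g_j\leq g_j(y)$.
\item Suppose that the arena is layered, the circuit is Boolean and $g_j(y)=0$. For every $C'\subseteq C$ there are $\Delta\in[R]$ and a set $Y'\subseteq Y_{j-1}$, heavy on $C$, on which $g_j=0$. The values of $Y'$ on $C$ are those of $y$, with $b(v)$ lowered by $\Delta$ for all $v\in C'$.
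\end{enumerate}
\end{lemma}

The second says that all open ends can be continued by one step, out of sight of the next node.

\begin{lemma}\label{lem:extend}
Let $F$ be spread with core $I$, where $|I|\leq k$, and let $Y'$ be heavy on the cells that $F$ selects in $I$. Suppose that the pairs of $F\times Y'$ are consistent on $I$, with due levels in $[-R,R]$. Prescribe a bit for every open end and, for every $x\in F$, a set $I^+(x)\supseteq I$ of at most $3k$ positions.

Then some $(x,y)\in F\times Y'$ is consistent on $I^+(x)$ and has the following property. Its live positions outside $I$ are exactly the open ends, their levels are the due levels, and the bits $\beta$ of their selected cells are the prescribed ones.
\end{lemma}

Note that the open ends and their due levels are the same for all pairs of $F\times Y'$.

\paragraph*{Walking down the circuit}
A \emph{witness} at $g_j$ is a pair $(x,y)\in X_j\times Y_j$ that is consistent on $I_j(x)$ and satisfies $g_j(x)>g_j(y)$. We call $I_j(x)$ its core. We produce witnesses in two ways.

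\smallskip\noindent{\bf Start.}
Since $|X_S|\geq|X|/2$, the set $X_S$ is spread with empty core. The set $Y_S$ is heavy on $\emptyset$. The only open end is the target of $s$, with due level $1$. Apply Lemma~\ref{lem:extend} with $I^+(x)=I_S(x)$. By Lemma~\ref{lem:winners}, the resulting pair is a witness at $g_S$. Its only live position is in the first layer and has level $1$.

\smallskip\noindent{\bf Descent.}
Let $g_j$ be a gate with inputs $g_{j'}$ and $g_{j''}$. Suppose that $F\subseteq X_{j-1}$ and $Y'\subseteq Y_{j-1}$ satisfy the hypotheses of Lemma~\ref{lem:extend}, and that $g_j(x)>g_j(y)$ on all of $F\times Y'$. Apply the lemma with $I^+(x)=I\cup I_{j'}(x)\cup I_{j''}(x)$. For the resulting pair, one of the two inputs is larger on $x$ than on $y$, because the gate is monotone. The pair is a witness at that input.

\smallskip
The next lemma limits where the walk can stop.

\begin{lemma}\label{lem:leaf}
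Suppose that there is a witness at a leaf reading the edge $e$. Then the arena is layered. Moreover, $e$ is a choice edge, or the core contains a live position $p$ of the last layer with $z_p+\delta_p\neq0$.
\end{lemma}
\begin{proof}
Let $(x,y)$ be the witness, $I$ its core and $g_j=\varphi(\omega(e))$ the leaf. We have $\omega_x(e)\neq\omega_y(e)$, so $e$ is neither a reset nor a choice edge of the cyclic arena. Assume that $e$ is a link from $v$ to $w$.

Take $F$ from Lemma~\ref{lem:prune}(1). Every $x'\in F$ has $g_j(x')>g_j(y)\geq\varphi(-W)$, so it selects $v$ and $w$. A cell in a position outside $I$ is selected by a fraction at most $2/m<1$ of $F$. Hence $v$ is $s$ or the selected cell of a position of $I$, and $w$ is $t$ or the selected cell of a position of $I$. Call these $p\in I\cup\{s\}$ and $q\in I\cup\{t\}$.

Next, $g_j(y)<g_j(x)\leq\varphi(W-1)$, so $e$ is followed. Thus $p$ is live with target $q$. Then $w$ is live, by (C2) or because $w=t$, and
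\[
0\neq\omega_y(e)-\omega_x(e)=z_q-z_p-\delta_p\enspace.
\]
By (C2) this forces $q=t$, and then $z_p+\delta_p\neq 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:real}]
Use the cyclic arena. Say that a witness has \emph{age} $\tau$ if all live positions of its core have their levels in $[\tau]$. The start gives a witness of age $1$ at $g_S$. By Lemma~\ref{lem:leaf}, every node with a witness is a gate.

Consider a witness of age $\tau<R$ at $g_j$. Take $F$ from Lemma~\ref{lem:prune}(1), and take $Y'$ from Lemma~\ref{lem:prune}(2) for the selected cells of the core. All increments are $1$, so the due levels lie in $[\tau+1]$. The descent gives a witness of age $\tau+1$ at an input of $g_j$. We obtain a path with $R=\lfloor W/4\rfloor$ gates.
\end{proof}

In the layered arena the level is $1$ after $s$ and has to be $0$ at $t$, although increments are non-negative. A real gate can remember that a level is positive. Lemma~\ref{lem:prune}(3) says that a Boolean gate cannot.

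\begin{proof}[Proof of Theorem~\ref{theo:bool}]
Use the layered arena. A play is a sequence of rounds of bounded length from $s$ to $s$. So Anke wins if and only if she can ensure a non-negative weight in one round. A real circuit recovers the weights from their bits, and finds the value of a round by backward induction with $\min$, $\max$ and $+$. This proves the first item.

For the second item, suppose that our circuit is Boolean. Recall that $D_1=\cdots=D_{k+2}=R$ and $D_{L+1}=1$. In particular, the increments vanish in the first $k+1$ layers. Call a live position $p$ of layer $h$
\begin{itemize}
\item \emph{early} if $h\leq k+1$ and $z_p=1$;
\item \emph{settled} if $-D_{h+1}<z_p+\delta_p\leq0$.
\end{itemize}
A witness is \emph{good} if every live position of its core is early or settled. The start gives a good witness. We show that a node with a good witness is a gate, and that one of its inputs has a good witness. This is impossible in a finite circuit.

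\smallskip\noindent{\bf A leaf has no good witness.}
We exclude both cases of Lemma~\ref{lem:leaf}. For a choice edge $e$, the only non-zero digit of $\omega_x(e)+W=W$ is the leading one, and it is also set in $\omega_y(e)+W\geq W$. A live position of the core in the last layer is not early, so it is settled and $z_p+\delta_p=0$.

\smallskip\noindent{\bf Lowering the levels.}
Let $(x,y)$ be a good witness at a gate $g_j$, with core $I$. Then $g_j(x)=1$ and $g_j(y)=0$. Follow targets from $s$ as long as they lie in $I$, and let $P\subseteq I$ be the set of positions met. By (C2) they are live. They occupy layers $1,\ldots,|P|$ with $|P|\leq k$, and they have level $1$. Let $J$ be the set of early positions in $I\setminus P$.

If a live $p\in I\cup\{s\}$ has its target $q$ in $I$, then $p\in J$ if and only if $q\in J$. Indeed, (C1) shows that $q\in P$ if and only if $p\in P\cup\{s\}$. If neither holds, then by goodness and (C2), each of $p$ and $q$ is early exactly when $z_q=z_p+\delta_p=1$.

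Take $F$ from Lemma~\ref{lem:prune}(1). Take $\Delta$ and $Y'$ from Lemma~\ref{lem:prune}(3), where $C$ and $C'$ are the selected cells of $I$ and $J$. On $I$, the pairs of $F\times Y'$ differ from $(x,y)$ only in the levels of $J$, which are now $1-\Delta\in(-R,0]$. By the previous paragraph these pairs are still consistent on $I$. All their live positions in $I\setminus P$ are settled.

\smallskip\noindent{\bf Continuing the open ends.}
One open end is the target of the last position of $P$, or of $s$ if $P$ is empty. It lies in layer $|P|+1\leq k+1$ and has due level $1$, so it becomes early with either bit.

Any other open end is the target of a settled position. If it lies in layer $h$, its due level $z$ is in $(-D_h,0]$. If $z>-D_{h+1}$, prescribe the bit $0$. Otherwise $D_h=2D_{h+1}$, and we prescribe the bit $1$, which gives the increment $D_{h+1}$. In both cases the open end becomes settled. The descent now gives a good witness at an input of $g_j$.
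\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Let $X_j$ and $Y_j$ consist of the elements of $X_{j-1}$ and $Y_{j-1}$ that have the required properties. Since $S\leq2^{k-1}$, it suffices to show that each step removes a fraction at most $2^{-k}$ of $X$ and of $Y$.

\smallskip\noindent{\bf Property 1.}
Let $E\subseteq X_{j-1}$ be the set where it fails, and suppose that $|E|\geq2^{-k}|X|$. Choose a largest set $I$ of positions on which some value is taken by a fraction at least $(2/(mR))^{|I|}$ of $E$. The empty set qualifies. Let $F\subseteq E$ consist of the elements with this value. By the maximality of $I$, the set $F$ is spread with core $I$. Moreover
\[
2^{-k}|X|\,(2/(mR))^{|I|}\leq|F|\leq|X|\,(mR)^{-|I|}\enspace,
\]
so $|I|\leq k$. A member of $F$ with the smallest value of $g_j$ then has property 1, a contradiction.

\smallskip\noindent{\bf Property 2.}
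Fix $C$ and the values on $C$. Among the elements with these values that fail for $C$, take $y$ with the largest $g_j(y)$. All of them lie in the set of $y'\in Y_{j-1}$ that agree with $y$ on $C$ and have $g_j(y')\leq g_j(y)$. This set is not heavy, because $y$ fails. Summing over the values on $C$, a fraction at most $\varepsilon$ of $Y$ fails for $C$.

\smallskip\noindent{\bf Property 3.}
Fix $C'\subseteq C$. Call an assignment to $C$ \emph{rich} if its extensions in $Y_{j-1}$ with $g_j=0$ form a heavy set. The elements of $Y_{j-1}$ with $g_j=0$ whose assignment is not rich form a fraction at most $\varepsilon$ of $Y$. Any other failing element has a rich assignment, none of whose lowerings by $\Delta\in[R]$ is rich. This requires $C'\neq\emptyset$.

Split the assignments to $C$ into lines, where two assignments are on the same line if one is obtained by subtracting a common amount from the numbers $b(v)$, $v\in C'$, of the other. A line has at most $3R$ points. Its rich failing assignments are more than $R$ apart, so there are at most three. The lowest point of a line has $b(v)=1-R$ for some $v\in C'$. Hence the number of lines is at most $k/(3R)$ times the number of assignments. The rich failing assignments therefore account for a fraction at most $k/R\leq\varepsilon$ of $Y$.

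\smallskip
There are at most $(2k^4+1)^k$ pairs $C'\subseteq C$. The fraction of $Y$ removed in one step is thus at most $3\varepsilon(3k^4)^k=3(3/k)^k\leq2^{-k}$, for $k\geq12$.
\end{proof}

For Lemma~\ref{lem:extend} we use the spread lemma of Alweiss, Lovett, Wu and Zhang~\cite{alwz}, with the sharper bound of~\cite{rao,bell}.

\begin{lemma}[Spread lemma]\label{lem:spread}
There is a constant $c_0\geq1$ with the following property. Let $A$ be a random subset of a finite set $U$, with at most $\ell$ elements, where $\ell\geq2$. Suppose that $\Pr[T\subseteq A]\leq\kappa^{-|T|}$ for all $T\subseteq U$. Let $\rho,\varepsilon\in(0,1/2]$ satisfy $\rho\kappa\geq c_0\log(\ell/\varepsilon)$, and let $B$ contain each element of $U$ independently with probability $\rho$. Then, with probability at least $1-\varepsilon$, the set $B$ includes a possible value of $A$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
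For an open end $p$, let $z_p$ be its due level and $\beta_p$ its prescribed bit. For the other positions $p\notin I$, let $z_p=\beta_p=0$. These numbers do not depend on $x\in F$.

Draw $x$ uniformly from $F$. Then draw a number $r_p$ for each $p\notin I$ in turn, as follows.
\begin{itemize}
\item If $p$ is not an open end, $r_p$ is uniform in $\{K+1,\ldots,2K\}$.
\item If $p$ is an open end, $r_p$ is uniform among the elements of $[K]$ that give it an allowed target. The target $t$ is always allowed. A position is allowed unless it lies in $I^+(x)$, is the target of a live member of $I\cup\{s\}$, or was given to an earlier open end.
\end{itemize}
At most $3k+(k+1)+k\leq K/2$ values are excluded in the second case. So each draw is uniform among at least $K/2$ values.

Let $U$ be the set of pairs formed by a cell in a position outside $I$ and one of the $12KR$ values of a cell. Let $A\subseteq U$ contain, for every $p\notin I$ with selected cell $v$, the pair
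\[
\bigl(v,\ (r_p,\ \beta_p,\ a(v)+z_p)\bigr)\enspace.
\]
This is a legal value because $|z_p|\leq R$.

Suppose that $y\in Y'$ agrees with a possible value of $A$, drawn with $x$. Then $(x,y)$ has the required live positions, levels and bits. It satisfies (C1) on $I^+(x)$ by the choice of the new targets. It satisfies (C2) because the open ends are live at their due levels, and their own targets are outside $I^+(x)$. So it suffices to find such a $y$.

\smallskip\noindent{\bf The set $A$ is spread.}
Let $T\subseteq U$. It can lie in $A$ only if its cells are in distinct positions. In each of these positions, $T$ then determines the selected cell $v$, the number $r_p$, and also $a(v)$, since $z_p$ is fixed. Therefore
\[
\Pr[T\subseteq A]\leq\Bigl(\frac{2}{mR}\Bigr)^{|T|}\Bigl(\frac2K\Bigr)^{|T|}=\kappa^{-|T|},\qquad\text{where }\kappa=\frac{mRK}{4}\enspace.
\]
Put $\rho=1/(12KR)$. The range $R$ cancels, and $\rho\kappa=m/48\geq c_0\log(k^4/\varepsilon)$. By Lemma~\ref{lem:spread}, the set $B$ includes a possible value of $A$ with probability at least $1-\varepsilon$.

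\smallskip\noindent{\bf One value per cell.}
We pass from $B$ to a uniform $y$ by a coupling in the style of McDiarmid~\cite{mcdiarmid}. One cell at a time, replace the random set of values of the cell by a single uniform value. Fix the contents of all other cells. Since $A$ has at most one value per cell, the event either holds already, or holds exactly when the cell receives a value from a certain set $V$. This has probability at most $\rho|V|$ before the replacement and exactly $\rho|V|$ after it. So the probability of the event never decreases.

Hence a uniform $y\in Y$ agrees with a possible value of $A$ with probability at least $1-\varepsilon$. This event does not involve the cells of $I$, so the bound still holds given the values of $Y'$ on the selected cells of $I$. Under that condition $Y'$ has probability more than $\varepsilon$, so it meets the event.
\end{proof}

\section{Size of monotone reductions between games}\label{sec:red}

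\paragraph*{Monotone reductions}
Fix an arena $G$ and a power of two $W$. A \emph{monotone reduction} of $G$ is a game $H$ in which some edges are guarded by an input bit, and every vertex has an unguarded outgoing edge. A guarded edge of Anke is present when its bit is $1$, and a guarded edge of Boris when its bit is $0$. For every weighting of $G$, the two games must have the same winner. The size $|H|$ is the number of edges, and $H$ need not be efficiently computable.

This covers the usual product constructions. Replace each edge of $G$ by a path with one step of weight $-W$ and one step for each digit $i$. At that step Anke has an edge of weight $0$ and, if the digit is $1$, an edge of weight $2^i$. The input is now a set of edges in a fixed weighted graph. A winner-preserving construction is monotone as soon as these edges only switch on copies of themselves. One example is the product with an automaton, which may read vertices as well as weights and may be tailored to the fixed graph.

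\paragraph*{Parity games as circuits}
In a parity game the vertices carry positive integer priorities, and Anke wins if the largest one seen infinitely often is even.

\begin{lemma}\label{lem:parity}
A monotone reduction of $G$ to a parity game $H$ gives a monotone Boolean circuit of size $|H|^{O(\log|H|)}$ that solves $G$.
\end{lemma}
\begin{proof}
After renumbering priorities and subdividing edges, the priorities are $O(|H|)$ and the players alternate. By~\cite[Theorem~1]{gi}, Anke wins a parity game if and only if she wins its statistics game. This is a reachability game on the product of the graph with $|H|^{O(\log|H|)}$ statistics. The statistics and their updates depend only on the priorities and the number of vertices. So one product serves all inputs, and each of its edges inherits a guard $\gamma_e$. For unguarded edges put $\gamma_e=1$ at vertices of Anke and $\gamma_e=0$ at vertices of Boris.

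Let $f_i(u)$ say that Anke can reach the goal from $u$ within $i$ moves. It is $1$ at the goal. Elsewhere $f_0(u)=0$, and $f_{i+1}(u)$ is
\[
\bigvee_{e=(u,u')}\bigl(\gamma_e\wedge f_i(u')\bigr)\qquad\text{or}\qquad\bigwedge_{e=(u,u')}\bigl(\gamma_e\vee f_i(u')\bigr)\enspace,
\]
according to whether Anke or Boris owns $u$. It suffices to take $i$ up to the number of vertices of the product.
\end{proof}

\paragraph*{Value iteration as a circuit}
Consider a mean-payoff game with $n$ vertices and integer weights of absolute value at most $W$, where $W\geq1$. Let $\nu$ be its optimal average weight, and $\nu_T$ the optimal total weight of $T$ moves. Zwick and Paterson~\cite{zp} show that $|\nu_T-T\nu|\leq2nW$, and that $\nu$ is a fraction with denominator at most $n$. For $T=4n^2W+1$, Anke therefore wins if and only if $\nu_T\geq-2nW$.

Each move costs a constant number of gates $\min$, $\max$ and $+$ per edge. This is the circuit of size $O(n^4W)$ mentioned at the beginning. A guard $\gamma$ costs one more monotone gate per move. For a large constant $M$, it replaces the value $c$ of its edge by $\min(c,(2\gamma-1)M)$ for Anke, and by $\max(c,(2\gamma-1)M)$ for Boris.

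\paragraph*{Lower bounds for reductions}
A parity game becomes a mean-payoff game on the same graph by a choice of weights~\cite{jurdzinski}. No small monotone reduction goes the other way. Nor can one make exponential weights polynomial.

\begin{theorem}
Let $k$ be large enough and let $G$ be the arena of Theorem~\ref{theo:real}, with $n=O(k^3\log k)$ vertices.
\begin{enumerate}
\item For $W=2^{k+2}$, every monotone reduction of $G$ to a parity game $H$, with any number of priorities, satisfies
\[
|H|\geq2^{\Omega(\sqrt k)}=2^{\Omega((n/\log n)^{1/6})}\enspace.
\]
The bound $2^{\Omega(\sqrt k)}$ also holds for the arena and the $W$ of Theorem~\ref{theo:bool}.
\item For every power of two $W\geq4$, every monotone reduction of $G$ to a mean-payoff game $H$ with integer weights of absolute value at most $W'$, where $W'\geq1$, satisfies
\[
|H|^3\,W'=\Omega\bigl(\min(W,2^k)\bigr)\enspace.
\]
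\end{enumerate}
\end{theorem}
\begin{proof}
For the first item, the circuit of Lemma~\ref{lem:parity} has size more than $2^{k-1}$, by Theorem~\ref{theo:real} or Theorem~\ref{theo:bool}. Hence $\log^2|H|=\Omega(k)$. For the second, value iteration on $H$ is a monotone real circuit of size $O(|H|^3W')$ that solves $G$, and Theorem~\ref{theo:real} applies.
\end{proof}

\end{document}
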